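# Strong eigenstate thermalization and ensemble equivalence at zero energy width in quantum lattice systems with a subextensive few-body perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equivalence of canonical and micro-canonical ensembles when the energy shell contains a single eigenstate. Let $H_0$ be any translation-invariant few-body Hamiltonian of $n$ spins $1/2$ with summable interactions, in any dimension. We attach $O(n^{0.95})$ auxiliary spins and couple them to the lattice by a random long-range interaction whose norm tends to zero. Each added term acts on a large but $n$-independent number of spins, and the whole perturbation has norm $o(n)$. We prove that, with probability tending to one, *every* eigenstate with energy density in a fixed interval away from the spectral edges is thermal in the bulk: all its local limits are KMS states of $H_0$ at the corresponding temperature. No high-temperature or clustering assumption is made. Wherever the KMS state is unique, the perturbed Hamiltonian therefore satisfies the strong eigenstate thermalization hypothesis for local observables, and ensemble equivalence holds for every nonempty shell, however narrow. We also obtain thermalization on time average, within polynomial time, from every initial state with a sharp energy density in the interval.

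**Keywords:** Long-range-interacting systems, Ensemble equivalence, Strong eigenstate thermalization, KMS condition

## 1. Introduction

Experiments with cold atoms and trapped ions can follow an isolated many-body system as it approaches equilibrium. The usual explanation is the eigenstate thermalization hypothesis (ETH) [1]. Its strong form asserts that every energy eigenstate is locally indistinguishable from a canonical state.

This is the extreme case of ensemble equivalence. Kuwahara and Saito [2] divide that subject into three questions: i) when the two ensembles agree, ii) how large the finite-size error is, and iii) how narrow the energy shell may be. Improving on Refs. [3], they reached exponentially small widths at high temperature, for a suitably placed shell, by means of a concentration bound. Related bounds were later obtained from transport inequalities [4]. Such arguments show that non-thermal eigenstates are rare, which is the weak ETH [2,5]. They cannot show that there are none, because integrable models and even some non-integrable ones [6] have them.

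To reach zero width one must therefore perturb the Hamiltonian. Deutsch [1] proposed that a weak random perturbation suffices. Versions of this proposal have been established for random matrices on the whole Hilbert space or on an energy shell [7–9]. These have exponentially many parameters and couple all spins at once, so they discard the few-body structure on which Ref. [2] is built. There are also results for solvable systems, such as free fermions and Clifford circuits [9,10]. For general interacting few-body Hamiltonians, the published evidence known to us is numerical [11].

Here we carry out the proposal with a few-body perturbation of an interacting, non-commuting Hamiltonian. For every translation-invariant, summable few-body interaction of spins $1/2$, and for energy densities away from the spectral edges, we find the following.

1. After a random long-range few-body perturbation of norm $o(n)$, which uses $o(n)$ auxiliary spins, every eigenstate is locally an equilibrium state of the original interaction (Theorem 1).
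2. Where the equilibrium state is unique, the strong ETH holds (Corollary 1), and the shell width needs no lower bound (Theorem 2).
3. Every state of sharp energy density thermalizes on time average in polynomial time (Corollary 3).

The main new step is an operator-norm bound. Few-body spin flips mostly commute, unlike the entries of a large random matrix. We show that a weak long-range Ising coupling makes the *resonant* flips obey the relations of free probability.

Several ideas are borrowed. The physical picture is that of Fock-space delocalization and spectral diffusion [12]. Storing random couplings in an auxiliary register is familiar from recording oracles [13]. Our splitting into outgoing and incoming waves is modeled on the non-backtracking eigenvectors of Anantharaman and Sabri [14]. The entropy argument follows Davies and Spohn [15], and the mixing estimate adapts the paths of Morris and Sinclair [16]. That stability under perturbations forces the KMS condition goes back to Ref. [17].

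Section 2 gives the model and the main theorem. Section 3 applies it to ensemble equivalence and thermalization, and Section 4 lists open problems. Section 5 and the appendices contain the proof.

## 2. Setup and Main results

Consider spins $1/2$ on $\mathbb Z^D$ with a translation-invariant interaction $\{h_X\}$ such that

$$h_X=0\quad\text{for } |X|>k,\qquad \sum_{X\ni 0}\|h_X\|\le g. \tag{1}$$

This includes power-law interactions with exponent larger than $D$. Let $H_0=\sum_{X\subset\Lambda}h_X$, where $|\Lambda|=n\to\infty$. We assume that the fraction of sites within any fixed distance of $\Lambda^c$ tends to zero.

Let $u_-<u_+$ be the lowest and highest energy densities. Equilibrium states of the infinite lattice are the KMS states [18]. For $u\in(u_-,u_+)$, let $\beta(u)\in\mathbb R$ be the inverse temperature at which some translation-invariant KMS state has energy density $u$. It exists by convexity of the pressure. It is unique because translation-invariant KMS states are exactly the maximizers in the variational principle [18, Sec. 6.2]. Two values would give a state that is KMS at both, which forces trivial dynamics and $u_-=u_+$.

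We add three sets of auxiliary spins.

* **Probes:** $\lceil\log n\rceil$ spins with level spacings $1,2,3,\dots$. The lattice and the probes form the *system*, with Hamiltonian $H_S=H_0+\frac12\sum_j j\sigma^z_j$.
* **Battery:** $m=\lceil n^{0.95}\rceil$ spins with level spacings $a_i=1+(a-1)(i-\frac12)/m$.
* **Scrambler:** groups $L_1,L_1',\dots,L_q,L_q'$ of $M=\lceil n^{0.6}\rceil$ spins each.

The last two form the *bath*. Its Hamiltonian is diagonal in the $\sigma^z$ configurations $x$:

$$K(x)=K_b(x)+n^{-0.92}\sum_{l=1}^q\sum_{i\in L_l,\,i'\in L_l'}J_{ii'}x_ix_{i'},\qquad K_b(x)=\frac12\sum_{i=1}^m a_ix_i. \tag{2}$$

A *move* is a random product of bath spin flips. We identify it with its symmetric transition matrix. In the following moves all choices are uniform and independent.

* $\mathsf Q$ flips $r$ battery spins and one spin in each scrambler group.
* $\mathsf Q'$ is the same with two battery spins.
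* $\mathsf P=\mathsf Q\mathsf p\mathsf Q$, where $\mathsf p$ flips one bath spin or none.

The coupling has three types of terms.

| Type | Weight | System operator $\sigma_\alpha$, chosen uniformly | Flips $T_\alpha$ |
|---|---|---|---|
| 0 | $1$ | identity | $\mathsf P$ |
| 1 | $\kappa$ | Pauli string on a cube of side $\ell$ in $\Lambda$ | $\mathsf Q'$ |
| 2 | $\kappa/n$ | Pauli string on at most two system spins | $\mathsf Q$ |

A label $\alpha$ records the type and all choices, and $\lambda_\alpha$ is the weight times the probability of those choices. With $\kappa=n^{-b_1}$ and $\Gamma=n^{-b_2}$, set

$$H=\mathcal K+V,\qquad \mathcal K=H_S+K,\qquad V=\sum_\alpha\sqrt{\Gamma\lambda_\alpha}\;v_\alpha\,\sigma_\alpha\otimes T_\alpha. \tag{3}$$

The $J_{ii'}$ and $v_\alpha$ are independent standard Gaussians. With high probability, $\|V\|=O(\sqrt{n\Gamma})$ and $\|H-H_0\|=O(n^{0.95})$.

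A *bulk limit* of a sequence of states is a weak-$*$ limit point of their lattice marginals, seen from sites $v_n$ with $\mathrm{dist}(v_n,\Lambda^c)\to\infty$. No spatial average is taken.

**Theorem 1.** *Fix a translation-invariant interaction satisfying (1) and a compact interval $I\subset(u_-,u_+)$. There are constants $\ell,a,r,b_1,b_2,q$ and, for large $n$, sets $\mathcal G_n$ of couplings $(J,v)$ of probability at least $1-e^{-\sqrt n}$ with the following property. Take any couplings in $\mathcal G_n$, any energies with $E_n/n\to u\in I$, and any unit vectors with*

$$\|(H-E_n)\psi_n\|\le\Gamma^2. \tag{4}$$

*Then every bulk limit of $\psi_n$ is a KMS state of $\{h_X\}$ at inverse temperature $\beta(u)$.*

The proof is in Section 5. The KMS states form a compact convex set. The conclusion is therefore equivalent to

$$\limsup_n\langle\psi_n|O_{v_n}|\psi_n\rangle\le\max\{\omega(O):\omega\text{ is KMS at }\beta(u)\} \tag{5}$$

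for all local Hermitian $O$, where $O_v$ is the translate of $O$.

**Corollary 1 (strong ETH).** *Suppose in addition that the KMS state $\omega_{\beta(u)}$ is unique for each $u\in I$. Let $O$ be local and $d_n\to\infty$. For couplings in $\mathcal G_n$,*

$$\max_{E/n\in I}\ \max_{\mathrm{dist}(v,\Lambda^c)\ge d_n}\big|\langle E|O_v|E\rangle-\omega_{\beta(E/n)}(O)\big|\to0,$$

*where the first maximum is over all eigenstates of $H$. In the same range, $\langle E|O_v|E'\rangle\to0$ uniformly for orthogonal eigenstates with $|E-E'|\le\Gamma^2$.*

*Proof.* Apply Theorem 1 to a maximizing subsequence along which $E/n$ converges. The map $u\mapsto\omega_{\beta(u)}$ is continuous, since limits of KMS states are KMS. For the second claim, apply the theorem to $(|E\rangle+e^{i\theta}|E'\rangle)/\sqrt2$. $\square$

Uniqueness is known above a threshold temperature in every dimension [18]. It also holds at all temperatures for chains with bounded surface energy [19], including all finite-range chains.

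The auxiliary spins can be taken from the lattice itself.

**Corollary 2.** *Let $H_0$ be the Hamiltonian of the above interaction on a cube of $n$ sites. There is a few-body Hamiltonian $H$ on the same spins, with $\|H-H_0\|=O(n^{0.95})$, that satisfies the conclusion of Theorem 1 far from the boundary and from a set of $O(n^{0.95})$ sites.*

*Proof.* Delete the terms that touch this set, use its spins as auxiliary spins, and let $\Lambda$ be the rest. $\square$

The theorem concerns $H$ and not $H_0$, for which it can fail [6]. The constants depend on the interaction and on $I$, and we obtain no rate of convergence. Although $V$ is few-body and small in norm, it does not obey a one-spin bound like (1). The probe fields grow like $\log n$.

## 3. Equivalence of the canonical and the micro-canonical distributions

Let $\langle\cdot\rangle_\beta$ be the canonical average for $H$. Let $\langle\cdot\rangle_{U,\Delta}$ be the average over its eigenstates in $(U-\Delta,U]$.

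**Theorem 2.** *Under the assumptions of Corollary 1, let $U/n\to u\in I$ and $0<\Delta=o(n)$, and suppose that the shell is not empty. For local $O$ and $\mathcal F=\sum_vO_v$, summed over the translates inside $\Lambda$,*

$$\frac1n\big|\langle\mathcal F\rangle_{U,\Delta}-\langle\mathcal F\rangle_{\beta(u)}\big|\to0.$$

*The difference also tends to zero for each single $O_v$ in the bulk.*

*Proof.* Theorem 1 applies to the worst eigenstate of the shell, so the micro-canonical average of $O_v$ tends to $\omega_{\beta(u)}(O)$. Since $\|V\|\to0$, the canonical state has the same bulk limits as the Gibbs state of $H_0$, and these are KMS [18]. Boundary sites contribute $o(n)$ to $\mathcal F$. $\square$

For these Hamiltonians, question iii) is thus settled: the shell may be arbitrarily narrow and need not be specially placed.

### 3.1 Thermalization from arbitrary initial states

**Corollary 3.** *In the setting of Theorem 1, let $\|(H-un)\psi_n\|=o(n)$ and $T\ge\Gamma^{-3}$. Every bulk limit of $\varrho=T^{-1}\int_0^Te^{-iHt}|\psi_n\rangle\langle\psi_n|e^{iHt}dt$ is KMS at $\beta(u)$.*

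*Proof.* Rescale a fixed smooth bump to obtain $\theta$ supported in $[-\Gamma^2,\Gamma^2]$ with $\int\theta^2=1$. The state $\int\theta(H-E)\varrho\,\theta(H-E)\,dE$ is a time average of $\varrho$ over times of order $\Gamma^{-2}$. It is therefore within $O(\Gamma)$ of $\varrho$ in trace norm. It is also a mixture of vectors satisfying (4), with $E/n\to u$ in probability. Inequality (5) passes to such mixtures. $\square$

## 4. Summary and future perspectives

Under (1) and translation invariance, a subextensive few-body perturbation removes all locally non-thermal eigenstates away from the spectral edges. It leaves the thermodynamics unchanged. At phase coexistence the local limits are still equilibrium states, but the theorem does not say which ones.

Three questions remain. The first is whether two-body or short-range perturbations suffice, since our proof needs many resonant channels at very fine energy resolution. The second is the rate in Corollary 1. The third concerns non-summable interactions with Kac normalization, where metastable states can invalidate Lemma 1 below.

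## 5. Proof of Theorem 1

The proof uses Propositions 1–4, which are proved in the appendices.

### 5.1 Notation

The constants are chosen in the order $\ell,a,\delta,r,b_1,b_2,q$. Here $\delta$ is small, the others are large, and $q\ge125b_2$. The letters $c,C$ denote positive constants independent of $n$. A constant $C$ in an exponent, as in $n^C$, is also independent of $b_1,b_2,q$. Put

$$\epsilon=\Gamma^{1/20},\qquad R=\epsilon^{-1/2},\qquad \tau=n^{0.92}\log n,\qquad t_*=\epsilon^{-3}\log n.$$

We write $X\lesssim Y$ for $X\le(n/\kappa)^CY$. A quantity is *negligible* if it is $\lesssim\epsilon^c$ for an absolute $c>0$. For large $b_2$, each negligible quantity below is smaller than $\kappa^2$.

Splitting each Gaussian $J_{ii'}$, we write $K=K_*+\epsilon^3\sum J'_{ii'}x_ix_{i'}$, with standard Gaussians $J'$ independent of $K_*$. An object is *coarse* if it depends on the couplings only through $K_*$. With probability $1-e^{-cM}$, all blocks of $J$ and $J'$ have norm at most $3\sqrt M$. Then $\|K-K_b\|=o(1)$ and $\|K-K_*\|\le n\epsilon^3$.

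Fix $E$ on a grid of spacing $\Gamma^2$, with $E/n$ in a small neighborhood of $I$. We denote eigenvalues of $E-H_S$ by $e$; this is the energy left for the bath. A bath-diagonal operator is a function $b(x)$ with values in the system operators, and $x^\alpha$ is $x$ after the flips $T_\alpha$.

### 5.2 Estimates on the bath

**Proposition 1.** *Let $\alpha\in\prod_lL_l$ and $\alpha'\in\prod_lL'_l$ index spin flips, and let $B_{\alpha\alpha'}$ be coarse contractions on the system. Let $y_1,y_2$ be bath configurations that differ in $O(1)$ spins. If $|t+t'|\ge t_*$, then with probability at least $1-e^{-n^{1.1}}$ the block matrix satisfies*

$$M^{-q}\,\big\|\big[e^{itK(y_1^{\alpha\alpha'})+it'K(y_2^{\alpha\alpha'})}B_{\alpha\alpha'}\big]_{\alpha,\alpha'}\big\|\le\Gamma^5. \tag{6}$$

*If $B=1$, it suffices that $|t+t'|\ge\tau$.*

We apply this to $e^{O(n)}$ choices of configurations, functions $B$, and times on a fine grid in $[-\Gamma^{-2},\Gamma^{-2}]$. By a union bound, we may assume that all these estimates hold. The integrals below have superpolynomially small tails beyond $|t|=\Gamma^{-2}$, which we omit.

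The average of the entries in (6) obeys the same bound. Freezing the other choices in a move $\mathsf R\in\{\mathsf P,\mathsf Q,\mathsf Q'\}$ therefore gives

$$\|\mathsf R(e^{itK}B)\|\le\Gamma^5\quad(|t|\ge t_*),\qquad |\mathsf Re^{itK}|\le\Gamma^5\quad(|t|\ge\tau). \tag{7}$$

By Esseen's concentration inequality, for every $x$ and every interval $\mathcal I$ of length at least $\Gamma$,

$$\Pr\nolimits_{\mathsf R}\big(K(x^\alpha)\in\mathcal I\big)\le n^C|\mathcal I|. \tag{8}$$

Next, let $\Sigma$ be coarse and bath-diagonal, with $\|\Sigma\|\lesssim\Gamma\lesssim-\mathrm{Im}\,\Sigma$. Then

$$\|\mathsf R(E-\mathcal K-\Sigma)^{-1}-\mathsf R(E+i\epsilon-\mathcal K)^{-1}\|\lesssim\epsilon. \tag{9}$$

To see this, write the first resolvent as $-i\int_0^\infty e^{it(E-K)}e^{-it(H_S+\Sigma)}dt$, and the second likewise. Times $t\ge t_*$ are removed by (7). For $t\le t_*$, dropping $\Sigma$ costs $t_*^2\|\Sigma\|$, and dropping $\epsilon$ costs $O(\epsilon\tau^2)$. By (7), the second term in (9) and its derivative in $E$ are at most $n^C$. The same proof applies with a real number $e$ in place of $E-H_S$.

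Let $\delta_\epsilon(s)=\epsilon/[\pi(s^2+\epsilon^2)]$ and define the density of energy transfers

$$z^{\mathsf R}_x(\omega)=\mathbb E_{\mathsf R}\,\delta_\epsilon\big(K(x^\alpha)-K(x)-\omega\big).$$

Let $\mathcal E=\max K_b$. Call $x$ *balanced* if $|K_b(x)|\le\mathcal E-\delta m/5$, and call $e$ *regular* if $|e|\le\mathcal E-\delta m/4$. Define the coarse scalar

$$\Sigma_0(x)=\Gamma\,\mathbb E_{\mathsf P}\big(K_*(x)+i\epsilon-K_*(x^\alpha)\big)^{-1}$$

for balanced $x$, and put $\Sigma_0(x)=-i\Gamma$ otherwise. Let $\gamma_0=-\mathrm{Im}\,\Sigma_0$ and $E_x=K(x)+\mathrm{Re}\,\Sigma_0(x)$. Fix a smooth even cutoff $0\le\theta\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$, and set

$$\tilde G_e(x)=\frac{\theta\big((e-E_x)/R\Gamma\big)}{e-K(x)-\Sigma_0(x)},\qquad \rho_e=\gamma_0|\tilde G_e|^2,\qquad\Omega(e)=\sum_x\rho_e(x).$$

By (8), (9) and part (a) of the next proposition, which gives $\gamma_0\asymp\Gamma$,

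$$\mathsf R\rho_e(x)=\pi z^{\mathsf R}_x(e-K(x))+\text{negligible}. \tag{10}$$

**Proposition 2.**

*(a) We have $z_x^{\mathsf R}\le C$. If $\mathsf R$ flips at most $r'$ battery spins, then $z_x^{\mathsf R}(\omega)\le C\epsilon$ for $|\omega|\ge r'a+1$. If $x$ is balanced, then $z_x^{\mathsf Q},z_x^{\mathsf P}\ge c$ for $|\omega|\le a+3$. If at most $2\delta m$ battery spins are up, then $z_x^{\mathsf Q'}\ge1/(2a^2)$ on $[4,a]$ and $z_x^{\mathsf Q'}\le5\delta$ on $(-\infty,0]$. The mirror statement holds for down spins.*

*(b) For regular $e$ and $|\omega|\le3$, uniformly, $\Omega(e+\omega)/\Omega(e)=e^{\beta_n(e)\omega}+o(1)$. The function $\beta_n$ is bounded and $C/m$-Lipschitz, and $\Omega(e)\ge1$.*

*(c) For regular $e$, consider the Markov chain $\mathsf P(x,x')\rho_e(x')/\mathsf P\rho_e(x)$ on $\{|K-e|\le1\}$. After $n^C$ steps, its lazy version is within $e^{-n}$ of the law proportional to $\rho_e\,\mathsf P\rho_e$.*

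### 5.3 The self-energy

The bath is small, so the energy shell contains states in which it is frozen. The lattice must be able to release it.

**Lemma 1.** *For suitable $\ell$ and $a\ge10$, there is $c>0$, independent of $\delta$ and $r$, with the following property. Let $E'=E+o(n)$, and let $\psi$ be a unit vector in the spectral subspace $|H_S-E'|\le2$. For either sign, the average over the type-1 operators satisfies*

$$\mathbb E_\sigma\big\|\mathbf 1\big(\pm(H_S-E')\in[4,a]\big)\sigma\psi\big\|^2\ge c.$$

*Proof.* Reset a random cube to the ground state of the terms inside it, and then measure $s=H_S-E'$. The terms crossing its boundary have norm $o(\ell^D)$. Hence $\mathbb Es\le\ell^D(u_--E/n+o(1))\le-8$ for large $\ell$ and $n$.

Each Kraus operator of the reset has a commutator with $H_S$ of norm at most $2g\ell^D$, so $\mathbb Es^2\le C_\ell$. For $a\ge C_\ell$, it follows that $\Pr(-a\le s\le-4)\ge3/a$. Now expand the Kraus operators in Pauli strings and use Cauchy–Schwarz. For the other sign, reset to the highest state. $\square$

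Define $\eta(b)(x)=\Gamma\sum_\alpha\lambda_\alpha\sigma_\alpha b(x^\alpha)\sigma_\alpha$, and set

$$\Sigma=\eta\big((E+i\epsilon-H_S-K_*)^{-1}\big)-i\Gamma(1-P_1),\qquad\gamma=-\mathrm{Im}\,\Sigma,\qquad G=(E-\mathcal K-\Sigma)^{-1},$$

where $P_1=\mathbf 1(|H_S+K_*-E|\le1)$. The operator $\Sigma$ is coarse, and $\|\Sigma\|\le n^C\Gamma$.

We claim that $\gamma\ge c\kappa\Gamma$. The first term contributes a positive operator whose compression to $P_1$ is at least $c\kappa\Gamma$. For balanced $x$ this comes from type 0 and Proposition 2(a). For other $x$ it comes from type 1, Proposition 2(a) and Lemma 1. Finally, $N\ge0$ and $P_1NP_1\ge cP_1$, with $N$ bounded, imply $N+1-P_1\ge c'$. This proves the claim.

Let $w=((\mathcal K-E)^2+\Gamma^2)^{-1/4}$ and $P=\mathbf 1(|\mathcal K-E|\le R\Gamma)$. We use the norms

$$\|\phi\|_\pm=\Gamma^{-1/2}\|w^{\mp1}\phi\|.$$

They satisfy $|\langle\phi|\phi'\rangle|\le\Gamma\|\phi\|_+\|\phi'\|_-$ and

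$$\|\phi\|\le\|\phi\|_+,\qquad\|(1-P)\phi\|\le R^{-1/2}\|\phi\|_+,\qquad\|P\phi\|_+\le2R^{1/2}\|\phi\|.$$

Expanding $G$ twice around $(E+i\Gamma-\mathcal K)^{-1}$, and using (8) and (9), we obtain

$$\|G\phi\|_+\lesssim\|\phi\|_-,\qquad\|w(\eta(G)-\Sigma)w\|\lesssim\epsilon,\qquad\|\eta(w^2)\|\le n^C\Gamma. \tag{11}$$

The same bounds hold for the adjoints.

### 5.4 Outgoing and incoming waves

From now on $J$ is fixed. We regard $H$ as a multiplication operator on vector-valued functions of the Gaussians $v_\alpha$. In the Hermite basis $v_\alpha=\mathsf a_\alpha+\mathsf a_\alpha^\dagger$, so

$$V=A+A^\dagger,\qquad A=\sum_\alpha\sqrt{\Gamma\lambda_\alpha}\,\sigma_\alpha T_\alpha\mathsf a_\alpha.$$

Let $\mathfrak F_Q$ be the space of polynomials of degree at most $Q=\lceil\epsilon^{-3}\rceil$. Write $A_0,\eta_0$ for the type-0 parts of $A,\eta$, and put $\tilde G=\tilde G_{E-H_S}$.

**Proposition 3.** *The following bounds hold on $\mathfrak F_{2Q}$.*

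*(a) Let $b\in\{G,G^\dagger,w^2\}$, and let $Y$ be any contraction on the system. Then $\|w(AYbA^\dagger-\eta(Yb))w\|\lesssim\epsilon$. This remains true when $A$ and $\eta$ are restricted to some of the types.*

*(b) Let $b=G_1fG_2$, with $G_1,G_2\in\{\tilde G,\tilde G^\dagger\}$ and $f$ any bath-diagonal contraction. Then $\|P(A_0bA_0^\dagger-\eta_0(b))P\|\lesssim\epsilon$.*

Taking $b=w^2$ gives

$$\|A^\dagger\phi\|_-\lesssim\|\phi\|+\epsilon^{1/2}\|\phi\|_+. \tag{12}$$

A unit vector $\Psi\in\mathfrak F_Q$ is a *quasi-eigenvector* if $\|\Psi\|_+\le n^{C_1}$ and $\|(E-H)\Psi\|_-\le\epsilon\|\Psi\|_+$. The exponent $C_1$ is fixed in Section 5.7. A vector with $\|\chi\|_+\lesssim1$ is *outgoing* if $\|\chi-GA^\dagger\chi\|_+$ is negligible. It is *incoming* if the same holds with $G^\dagger$.

**Lemma 2.** *Up to a vector of negligible norm, every quasi-eigenvector is the sum of an outgoing and an incoming vector.*

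*Proof.* Let $\xi=(A-\Sigma)\Psi$. Then $G^{-1}\Psi=\xi+A^\dagger\Psi+(E-H)\Psi$. Applying $AG$ and using Proposition 3(a) and (11) gives

$$\|\xi-AG\xi\|_-\lesssim\epsilon. \tag{13}$$

The dual of (12) gives $\|P\xi\|\lesssim\Gamma$ and $\|(1-P)\xi\|_-\lesssim\epsilon^{1/4}$. Put

$$\chi=(2iP\gamma P)^{-1}P\xi,\qquad\chi_-=G^\dagger A^\dagger\chi,$$

with the inverse taken on the range of $P$. Then $\|\chi\|\lesssim1$, $\|\chi\|_+\lesssim\epsilon^{-1/4}$ and $\|\chi_-\|_+\lesssim1$. Moreover $\|2i\gamma\chi-\xi\|_-\lesssim\epsilon^{1/4}$, because $P$ annihilates this vector.

Since $G\gamma G^\dagger=\frac i2(G-G^\dagger)$, Proposition 3(a) gives $\langle\chi_-|\gamma|\chi_-\rangle\approx\langle\chi|\gamma|\chi\rangle$. By (13),

$$2i\langle\chi_-|\gamma|\chi\rangle\approx\langle\chi_-|\xi\rangle=\langle\chi|AG\xi\rangle\approx\langle\chi|\xi\rangle=2i\langle\chi|\gamma|\chi\rangle.$$

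All three errors are $\lesssim\Gamma\epsilon^{1/4}$. Expanding $\langle\chi-\chi_-|\gamma|\chi-\chi_-\rangle$ yields $\|\chi-\chi_-\|\lesssim\epsilon^{1/8}$. By (11) and (12), $\chi_--G^\dagger A^\dagger\chi_-=G^\dagger A^\dagger(\chi-\chi_-)$ is negligible in $\|\cdot\|_+$. Thus $\chi_-$ is incoming.

In the same way, $\chi'=(-2iP\gamma P)^{-1}P(A-\Sigma^\dagger)\Psi$ is negligibly far from an outgoing vector. Finally, $\chi+\chi'=(P\gamma P)^{-1}P\gamma\Psi$ is within $\lesssim R^{-1/2}$ of $\Psi$. $\square$

### 5.5 Vanishing of the entropy production

Let $\chi$ be an outgoing unit vector. Let $Y$ be Hermitian on the system, with $\|Y\|\lesssim1$ and $\|Y\phi\|_+\lesssim\|\phi\|_+$. Up to $\Gamma$ times negligible errors,

$$\langle\chi|YG^{-1}|\chi\rangle\approx\langle\chi|YA^\dagger|\chi\rangle=\overline{\langle\chi|AY|\chi\rangle}\approx\overline{\langle\chi|\eta(YG)|\chi\rangle}.$$

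Take imaginary parts, replace $\Sigma$ by $\eta(G)$, and use (9). This shows that

$$\mathrm{Im}\,\Big\langle\chi\Big|\,\Gamma^{-1}YH_S+\sum_\alpha\lambda_\alpha[Y,\sigma_\alpha]\,g_\alpha\,\sigma_\alpha\Big|\chi\Big\rangle\quad\text{is negligible}. \tag{14}$$

Here $g_\alpha=\mathsf R(E+i\epsilon-\mathcal K)^{-1}$, where $\mathsf R$ is the move belonging to the type of $\alpha$. Type 0 drops out. For incoming vectors $g_\alpha$ is replaced by its adjoint, which only changes an overall sign below.

Define system operators $\varphi(x)$ by $\mathrm{tr}(\varphi(x)O)=\langle\chi|\,O\otimes|x\rangle\langle x|\,|\chi\rangle$, and let $\varphi=\sum_x\varphi(x)$.

**Proposition 4.** *For an outgoing or incoming unit vector, there is a partition of the $e$-axis into bins of length $\kappa^{1/20}\Gamma$, with centers $e_j$ and spectral projections $\Pi_j$ of $E-H_S$, such that*

$$\sum_x\Big\|\varphi(x)-{\sum_j}'\frac{\rho_{e_j}(x)}{\Omega(e_j)}\Pi_j\varphi\Pi_j\Big\|_1\le n^C\kappa^{1/20}. \tag{15}$$

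*The prime restricts the sum to bins that meet $\{|e|\le\mathcal E-\delta m/3\}$. If $\chi_+$ and $\chi_-$ are outgoing and incoming unit vectors, then $|\langle\chi_-|O|\chi_+\rangle|\le n^C\kappa^{1/2}\|O\|$ for every system operator $O$.*

Diagonalize each $\Pi_j\varphi\Pi_j$ in a basis $|\mu\rangle$. Let $e_\mu$ be the center of the bin of $\mu$. Let $p_\mu$ be the eigenvalue in the primed bins, and zero in the others. Put $f_\mu=p_\mu/\Omega(e_\mu)$, with $f_\mu=0$ when $p_\mu=0$, and choose

$$Y=\sum_\mu Y_\mu|\mu\rangle\langle\mu|,\qquad Y_\mu=\log(f_\mu+e^{-3n}).$$

This is admissible, because $\|Y\|\le3n$ and $w$ varies by a bounded factor within a bin. The first term in (14) vanishes exactly, since $Y$ and $H_S$ are block diagonal and $Y$ commutes with every $\Pi_j\varphi\Pi_j$.

In the second term, replace $E-H_S$ by the bin centers and insert (15). By (10), the resulting rates are expressed through the symmetric quantities

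$$W^{\mathsf R}_{\mu\nu}=\sum_x\rho_{e_\mu}(x)\,\mathsf R\rho_{e_\nu}(x).$$

After symmetrizing in $\mu,\nu$, we obtain

$$\sum_{\alpha\text{ of type }1,2}\lambda_\alpha\sum_{\mu,\nu}W^{\mathsf R}_{\mu\nu}|\langle\nu|\sigma_\alpha|\mu\rangle|^2(f_\mu-f_\nu)(Y_\mu-Y_\nu)\le n^C\kappa^{21/20}.$$

All terms are nonnegative, and each type-2 operator has weight at least $c\kappa n^{-3}$. Let $\omega_{\nu\mu}=e_\mu-e_\nu$. By Proposition 2(a), $W^{\mathsf Q}_{\mu\nu}\ge c\,\Omega(e_\mu)$ for regular $e_\mu$ and $|\omega_{\nu\mu}|\le3$.

Now use $(s-s')\log(s/s')\ge4(\sqrt s-\sqrt{s'})^2$ and Proposition 2(b). The regularization $e^{-3n}$ contributes exponentially little. For large $b_1$, we find

$$\sum_{|\omega_{\nu\mu}|\le3}|\langle\nu|\sigma|\mu\rangle|^2\Big(\sqrt{p_\mu}-e^{\beta_n(e_\mu)\omega_{\nu\mu}/2}\sqrt{p_\nu}\Big)^2\to0, \tag{16}$$

uniformly over Pauli strings $\sigma$ on at most two system spins.

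### 5.6 The KMS condition

**Lemma 3.** *If $E/n\to u$, every bulk limit of quasi-eigenvectors is KMS at $\beta(u)$.*

*Proof.* Use Lemma 2, and discard a part if its norm is below $1/n$. The cross terms vanish by Proposition 4. By convexity and (15), it suffices to treat the states $\Xi^2$, where $\Xi=\sum_\mu\sqrt{p_\mu}|\mu\rangle\langle\mu|$.

Suppose first that $\beta_n(e_\mu)$ converges in probability, under $p$, to a number $\beta$. For $F\in C_c^\infty(\mathbb R)$, let $\sigma(F)$ be $\sigma$ with its component of energy transfer $\omega$ multiplied by $F(\omega)$. By (1), the dynamics has a thermodynamic limit [18]. Thus $\sigma(F)$ converges in norm in the algebra of the infinite lattice with infinitely many probes. If $F$ is supported in $(-3,3)$, then (16) gives

$$\|\sigma(F)\,\Xi-\Xi\,\sigma(Fe^{\beta\omega/2})\|_2\to0.$$

Let $\mathcal A$ be the $*$-algebra generated by these $\sigma(F)$. It is invariant under the dynamics and consists of entire elements. Write $b_s$ for the imaginary-time evolution $e^{sH_S}be^{-sH_S}$. Moving one factor at a time gives $\|b\,\Xi-\Xi\,b_{\beta/2}\|_2\to0$ for every $b\in\mathcal A$. Two applications yield

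$$\mathrm{tr}(\Xi^2b'b)-\mathrm{tr}(\Xi^2b_\beta b')\to0.$$

This is the KMS condition on $\mathcal A$.

It remains to show that $\mathcal A$ is dense. Filtering $\sigma_1^x$ gives the probe operators $\sigma_1^\pm$. Filtering $\sigma^x_j\sigma^x_{j-1}$ near frequency one gives $\sigma_j^+\sigma_{j-1}^-$, whose anticommutator with $\sigma^+_{j-1}$ is $\sigma_j^+$. Hence $\mathcal A$ contains all probe operators. For a lattice Pauli matrix $\sigma$,

$$(\sigma\sigma_j^x)(F)=\sigma\big(F(\cdot+j)\big)\sigma_j^++\sigma\big(F(\cdot-j)\big)\sigma_j^-.$$

Anticommutators with $\sigma_j^\mp$ isolate the two coefficients. By a partition of unity, $\mathcal A$ contains $\sigma(F)$ for every $F\in C_c^\infty(\mathbb R)$, and these approximate $\sigma$ in norm. Every bulk limit is therefore KMS at $\beta$.

Since (16) is uniform in the site, the spatially averaged limits are KMS as well. They are translation invariant, and they have energy density $u$ because $|e_\mu|=o(n)$. Thus $\beta=\beta(u)$.

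In general, pass to a subsequence along which the law of $\beta_n(e_\mu)$ converges, and let $\beta$ lie in the support of the limit. Multiply $\sqrt{p_\mu}$ by a Lipschitz bump of $\beta_n(e_\mu)$ around $\beta$, and normalize. This preserves (16), since $\beta_n$ is $C/m$-Lipschitz. Letting the bump shrink slowly brings us to the case above, so $\beta=\beta(u)$. Hence $\beta_n(e_\mu)\to\beta(u)$ in probability. $\square$

### 5.7 Return to the random Hamiltonian

We first bound $\|\psi\|_+$ for a unit vector with $\|(H-E)\psi\|\le2\Gamma^2$. Let $w_1=(|\mathcal K-E|+s)^{-1/2}$ with $s=n^{C_2}\Gamma$. By (11), the Gaussian series $w_1Vw_1$ has matrix variance at most $n^{C-C_2}$.

A Hermitian Gaussian series of dimension $d$ and variance $\varsigma^2$ has norm above $t$ with probability at most $2de^{-t^2/2\varsigma^2}$ [20]. For large $C_2$, we therefore have $\|w_1Vw_1\|\le1/2$ with probability at least $1-e^{-n}$. Pairing $(H-E)\psi$ with $\mathrm{sgn}(\mathcal K-E)\psi$ then gives $\langle\psi|\,|\mathcal K-E|\,|\psi\rangle\le s+4\Gamma^2$. We fix $C_1$ so that $\|\psi\|_+^2\le n^{2C_1-1}$.

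Let $O$ be a Hermitian contraction on the lattice. Let $c_n$ be the supremum of $\langle\Psi|O|\Psi\rangle$ over quasi-eigenvectors, or $-1$ if there are none. It does not depend on $v$. Consider the matrix polynomial of degree two

$$Z(v)=\Gamma w(O-c_n)w-2\epsilon^{-2}\big(w(E-H)w\big)^2.$$

Its compression to $\mathfrak F_Q$ lies between $-\Theta$ and $2n^{-2C_1}$, with $\Theta\lesssim\epsilon^{-2}$. The lower bound follows from (12). For the upper bound, take a unit vector $\phi\in\mathfrak F_Q$ and put $\Psi=\Gamma^{1/2}w\phi$. There are three cases.

* If $\|(E-H)\Psi\|_->\epsilon$, the negative term dominates.
* If $\|\Psi\|<n^{-C_1}$, the first term is at most $2n^{-2C_1}$.
* Otherwise $\Psi/\|\Psi\|$ is a quasi-eigenvector, and the first term is nonpositive.

Let $p=\lfloor Q/2\rfloor$. Applying $(Z+\Theta)^p$ to a constant vector never leaves $\mathfrak F_Q$. Summing over a basis gives

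$$\mathbb E_v\,\mathrm{tr}(Z+\Theta)^{2p}\le e^n(\Theta+2n^{-2C_1})^{2p}.$$

Since $p/\Theta\gtrsim\epsilon^{-1}$, Markov's inequality gives $Z(v)\le3n^{-2C_1}$ with probability at least $1-e^{-n}$. Evaluating this at $\Gamma^{-1/2}w^{-1}\psi$ yields

$$\langle\psi|O|\psi\rangle\le c_n+3/n+8\epsilon^{-2}\Gamma^2$$

for *all* the vectors $\psi$ at once.

Take a union bound over the energy grid and over all translates of the first $n$ members of a countable dense set of local observables. Together with the earlier events, this defines $\mathcal G_n$. Lemma 3 bounds $\limsup c_n$ by the right-hand side of (5). This completes the proof of Theorem 1. $\square$

## Appendix A. Proof of Proposition 1

Condition on $K_*$ and absorb its phases into $B$. Flipping $i\in L_l$ and $i'\in L'_l$ changes $\sum J'yy$ by a function of $i$, a function of $i'$, and $4J'_{ii'}y_iy_{i'}$. The first two produce diagonal unitaries, which do not affect the norm. We are left with

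$$\mathcal M_{\alpha\alpha'}=B_{\alpha\alpha'}\prod_l\zeta^{(l)}_{\alpha_l\alpha'_l},\qquad\zeta^{(l)}_{ii'}=e^{i\vartheta_{ii'}J'_{ii'}},$$

where $|\vartheta_{ii'}|\ge\log n$ outside $O(1)$ rows and columns.

All mixed moments of the $\zeta$'s and their conjugates are nonnegative. Expand the trace and bound each product of $B$'s by one. This gives

$$\mathbb E\,\mathrm{tr}(\mathcal M\mathcal M^\dagger)^p\le e^{n}\prod_l\mathbb E\,\mathrm{tr}(\zeta^{(l)}\zeta^{(l)\dagger})^p.$$

The mean of $\zeta^{(l)}$ has Hilbert–Schmidt norm $O(\sqrt M)$. Its centered part has independent bounded entries, so its norm exceeds $C(\sqrt M+s)$ with probability at most $Ce^{-s^2}$ [21, Thm. 4.4.5].

For $p=\lceil n^{1.1}\rceil$, the right-hand side is thus at most $e^{2n}(C\sqrt p)^{2pq}$. By Markov's inequality, with probability at least $1-e^{-p}$,

$$M^{-q}\|\mathcal M\|\le2(Cn^{-0.05})^q\le n^{-q/25}\le\Gamma^5.$$

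For $B=1$, use $J$ in place of $J'$. $\square$

## Appendix B. Proof of Proposition 2

**(a)** Take the law of the energy change under one battery flip, and spread each atom uniformly over its cell of length $(a-1)/m$. The result is a density $d_x\le1$.

Consider $\mathsf Q$ or $\mathsf Q'$, with $r'\ge2$ battery flips. For $|t|\le\tau$, the characteristic function of the energy change is at most $C|\hat d_x(t)|^2+C/m$, where the last term accounts for repeated indices. By Plancherel's theorem, its integral over $|t|\le\tau$ is bounded.

Let $\phi_h$ be a smooth bump of unit mass and width $h=n^{-0.93}$. By (7), exchanging $\delta_\epsilon$ for $\phi_h$ costs $O(h\tau)=o(1)$. Spreading the atoms and discarding repeated indices costs $O(1/mh)=o(1)$. Hence, uniformly,

$$z_x^{\mathsf R}(\omega)=\mathbb E_{\mathsf R}\,\phi_h(K(x^\alpha)-K(x)-\omega)+o(1)=\mathbb E\,d_x^{*r'}(\omega+\omega')+o(1), \tag{17}$$

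with a random shift $\omega'=o(1)$. This gives the upper bound. The tail bound follows from the range of the energy changes.

If all battery spins are down, then $d_x^{*2}\ge a^{-2}$ on $[3,a+1]$ and $d_x^{*2}=0$ below $2$. Turning $2\delta m$ spins up weakens these bounds by at most $4\delta$. This proves the claims for $\mathsf Q'$ when $\delta$ is small.

If $x$ is balanced, $d_x$ has mass at least $\delta/5a$ on each half-line. It therefore dominates a fixed multiple of a bounded, centered probability density $d$ on $[-a,a]$. Uniformly over such densities, $|\hat d(t)|\le e^{-c\min(t^2,1)}$ and $\int|\hat d|^2\le C$. Fourier inversion gives a uniform local central limit theorem. So $d^{*r}\ge c$ on $[-3a,3a]$ for large $r$, which bounds $z^{\mathsf Q}$ from below.

The same bound holds after $O(1)$ further flips. The claims for $\mathsf P$ follow by conditioning on its first two factors, since $\mathsf Q$ changes the energy by at most one with probability at least $c$.

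**(b)** Define $\beta_n(e)$ by requiring that the canonical mean of $K_b$ equal $e$. For regular $e$ it is bounded, and the variance is of order $m$. This gives the Lipschitz bound.

For $|t|\le m/a$, the characteristic function of $K_b$ in this product measure has modulus at most

$$\exp\Big(-c\sum_i\sin^2(ta_i/2)\Big)\le e^{-cm\min(t^2,1)},$$

as one sees by summing the geometric series $\sum_ie^{ita_i}$. Beyond that range, $\hat\phi_h$ is superpolynomially small. Fourier inversion now gives, uniformly for bounded $\omega$,

$$\sum_x\phi_h(K(x)-e-\omega)=(1+o(1))\,\mathcal N(e)\,e^{\beta_n(e)\omega}, \tag{18}$$

with an exponentially large factor $\mathcal N(e)$. Here we used $K-K_b=o(1)$.

Now write $\Omega(e+\omega)=\sum_y\mathsf Q\rho_{e+\omega}(y)$, and apply (10) and the first equality in (17). Only configurations with $|K(y)-e|\le C$ contribute, and by (18) there are $O(\mathcal N(e))$ of them. So $\Omega(e+\omega)$ equals $\pi+o(1)$ times (18), which proves (b).

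**(c)** Let $\mathcal S=\{|K_b-e|\le a\}$. We first prove

$$\sum_{y\in\mathcal S}(F(y)-\bar F)^2\le n^C\sum_{y\sim y'\in\mathcal S}(F(y)-F(y'))^2, \tag{19}$$

where $\bar F$ is the mean on $\mathcal S$ and $y\sim y'$ denotes a single flip. The scrambler is unconstrained, so by tensorization it suffices to treat the battery.

Given $x,x'\in\mathcal S$, list the $d_+$ spins to be raised and the $d_-$ spins to be lowered, each in random order. Raise the next spin when $K_b<e$, and lower the next spin otherwise. When one list ends, finish the other. This path stays in $\mathcal S$.

Condition on the event that, in each list and for every $j_\pm$, the first $j_\pm$ spacings sum to their mean within $C\sqrt{\min(j_\pm,d_\pm-j_\pm)\log m}$. By Hoeffding's inequality for sampling without replacement, this has probability at least $1/2$.

Let $d=d_++d_-\ge4a$, and consider a step $j=j_++j_-$ with $0<j<d$. Put $s_\pm=j_\pm/d_\pm$ and $j_*=\min(j,d-j)$. The two partial sums differ by at most $2a$. So do the two totals, and each total is at least $d/4$. It follows that $d|s_+-s_-|\le C\sqrt{j_*\log m}$. The entropy bounds for binomial coefficients, with $D(s\|s')\le(s-s')^2/[s'(1-s')]$, give

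$$\binom{d_+}{j_+}\binom{d_-}{j_-}\Big/\binom dj\ge(m+1)^{-2}e^{-2d^2(s_+-s_-)^2/j_*}\ge m^{-C}.$$

For $d<4a$ or $j\in\{0,d\}$, the final bound is trivial. Thus the path visits a given $y$ at step $j$ with probability at most $m^C/\binom dj$.

Given $y$, the pair $(x,x')$ is determined by the spinwise product $y^*=xx'y$ and the set of $j$ spins already flipped. There are $\binom dj$ such sets. Also $|K_b(y^*)-e|\le3a$, so by (18) there are at most $C|\mathcal S|$ choices of $y^*$. The expected number of paths through $y$ is therefore at most $m^C|\mathcal S|$. Cauchy–Schwarz along the paths proves (19).

Now let $f$ be a function on the states of the chain. For $y\in\mathcal S$, put $\pi_y(x)=\mathsf Q(y,x)\rho_e(x)/\mathsf Q\rho_e(y)$ and $F(y)=\pi_y(f)$. The denominators are of order one by (10). Since $\mathsf P=\mathsf{QpQ}$,

$$\sum_{x,x'}\rho_e(x)\mathsf P(x,x')\rho_e(x')(f(x)-f(x'))^2\ge c\sum_{y,y'\in\mathcal S}\mathsf p(y,y')\big[\mathrm{Var}_{\pi_y}f+(F(y)-F(y'))^2\big].$$

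By (19), the right-hand side is at least $n^{-C}\sum_{y\in\mathcal S}\pi_y((f-\bar F)^2)$. This in turn is at least $n^{-C}\sum_x\rho_e(f-\bar F)^2$, because $\mathsf Q(x,\mathcal S)\ge c$ on the support of $\rho_e$.

The chain is reversible and $\mathsf P\rho_e\asymp1$, so its spectral gap is at least $n^{-C}$. After one step, its density relative to the stationary law is at most $e^{Cn}$. The claim follows. $\square$

## Appendix C. Proof of Proposition 3

The commutation relations give $AbA^\dagger=\eta(b)+\mathcal C$, where $\mathcal C$ contains the terms $\mathsf a_{\alpha'}^\dagger\mathsf a_\alpha$. On $j$ bosons, $\mathcal C$ is a sum of $j$ copies of its one-boson part. That part preserves $y=x^\alpha$, where $x$ is the bath configuration and $\alpha$ is the boson label. For fixed $y$, its blocks are

$$\Gamma\sqrt{\lambda_\alpha\lambda_{\alpha'}}\;\sigma_\alpha\,b(y^{\alpha\alpha'})\,\sigma_{\alpha'}, \tag{20}$$

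mapping $(y^\alpha,\alpha)$ to $(y^{\alpha'},\alpha')$. It suffices to bound this matrix, with the appropriate weights, by $\lesssim\epsilon^4$.

**(a)** Replace $b$ by $Yb$ and insert $w$ on both sides. We may freeze any of the choices in $\alpha$ and $\alpha'$. Indeed, by Cauchy–Schwarz the norm is at most $C\Gamma$ times the largest norm of a sub-block, divided by the square root of its number of entries. We always freeze $\sigma_\alpha$ and $\sigma_{\alpha'}$. The left factor $w\sigma_\alpha Y$ then costs $\Gamma^{-1/2}$, uniformly in $Y$.

Each of $G,G^\dagger,w^2$ has the form $\int e^{itK(x)}B_t(x)\,dt$, with coarse $B_t$ satisfying

$$\int\|B_t\|\,dt\lesssim\Gamma^{-1},\qquad\int_{|t|\le3t_*}\|B_t\|\,dt\lesssim t_*.$$

For $w^2$, the kernel is $\pi^{-1}\mathrm K_0(\Gamma|t|)e^{it(H_S-E)}$, with the Bessel function $\mathrm K_0$.

The part of $b$ with $|t|\ge t_*$ contributes $\lesssim\Gamma^4$ by (6). Call the remaining part $b_<$. For it, freeze $\alpha'$ entirely, and leave one flip of $\alpha$ free in each scrambler group. The squared normalized norm of the resulting row is

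$$\big\|\mathbb E_\alpha\,b_<(y^{\alpha\alpha'})\,\sigma_{\alpha'}\,w^2(y^\alpha)\,\sigma_{\alpha'}\,b_<(y^{\alpha\alpha'})^\dagger\big\|.$$

Insert the three time integrals. When the time in $w^2$ exceeds $3t_*$ in modulus, the sum of the three times exceeds $t_*$, and (6) applies. The rest is $\lesssim t_*^3$. The total bound is $\lesssim\Gamma^{1/2}t_*^{3/2}\lesssim\epsilon^5$.

**(b)** For independent type-0 labels, consider the three energies $K(y^\alpha)$, $K(y^{\alpha'})$, $K(y^{\alpha\alpha'})$. Let $(s_1,s_2,s_3)$ be the argument of their joint characteristic function. If $\max|s_i|\ge2\tau$, then one of $|s_3|$, $|s_1+s_3|$, $|s_2+s_3|$ is at least $\tau$.

In the first case, apply (6) with the $L$ indices taken from $\alpha$ and the $L'$ indices from $\alpha'$. In the other two cases, take both from $\alpha$ or both from $\alpha'$. In every case the characteristic function is at most $\Gamma^5$. By Esseen's inequality, each cube of side $9R\Gamma$ has probability $\lesssim(R\Gamma)^3$.

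With the cutoffs in $P$ and $\tilde G$, the block (20) vanishes unless the first two energies are within $4R\Gamma$ of the third. Its norm is $\lesssim\Gamma^{-1}\sqrt{\lambda_\alpha\lambda_{\alpha'}}$.

Split the matrix according to intervals of length $R\Gamma$ for the third energy. Each row and each column meets $O(1)$ pieces. In each piece, the matrix of block norms has Hilbert–Schmidt norm $\lesssim\Gamma^{-1}(R\Gamma)^{3/2}\le\epsilon^9$. This proves (b). $\square$

## Appendix D. Proof of Proposition 4

We treat outgoing vectors. The incoming case is the same with adjoints.

**Step 1: the battery is not frozen.** Let $e_0=-\mathcal E+\delta m/2$. Define $F(s)=\exp(e_0-s)$ for $s\ge e_0$, and $F(s)=1+e_0-s$ for $s\le e_0$.

Use (14) with $Y=F(E-H_S)$. The first term vanishes, and $\|(Y-F(K))\chi\|$ is negligible. Dividing by $\kappa$, we find that

$$\mathcal D(x)=\kappa^{-1}\sum_{\alpha\text{ of type }1,2}\lambda_\alpha\,\sigma_\alpha\Big[\big(F(K(x)+\omega)-F(K(x))\big)z_x^{\mathsf R}(\omega)\Big]_{\omega=E-K(x)-H_S}\sigma_\alpha$$

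has negligible expectation in $\chi$, and hence also in $P_1\chi$.

Suppose $K(x)\le-\mathcal E+\delta m$. We estimate the compression of $\mathcal D(x)$ to $P_1$, up to negligible tails.

* Type-1 transfers with $\omega>0$ contribute at most $-c|F'(K(x))|$, by Lemma 1 and Proposition 2(a).
* Type-1 transfers with $\omega\le0$ contribute at most $C\delta|F'(K(x))|$.
* Type 2 contributes $O(1/n)|F'(K(x))|$.

The first two constants do not depend on $\delta$ or $r$. For small $\delta$, the sum is therefore at most $-\frac c2|F'(K(x))|$.

For larger $K(x)$, the derivative $F'$ is exponentially small and $\mathcal D(x)$ is negligible. It follows that $\{K\le e_0\}$ has negligible weight in $\chi$. The upper edge is symmetric. Thus $\|(1-P')\chi\|$ is negligible, where

$$P'=P\,\mathbf 1\big(|E-H_S|\le\mathcal E-\delta m/3\big).$$

**Step 2: stationarity under type 0.** On the range of $P'$, the operators $\Sigma$ and $\Sigma_0$ differ by at most $n^C\kappa\Gamma$. Proposition 3(a) gives $\|(A-A_0)^\dagger\chi\|_-\le n^C\kappa^{1/2}$. Moreover, $(E-\mathcal K-\Sigma_0)^{-1}$ has norm at most $n^C$ from $\|\cdot\|_-$ to $\|\cdot\|_+$. The outgoing equation therefore implies

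$$\|\chi-\tilde GA_0^\dagger P'\chi\|\le n^C\kappa^{1/2}. \tag{21}$$

The cutoffs cost only negligible errors, by (12).

Let $\mathcal T$ be the channel that moves the bath from $x$ to $x'$ and applies to the system the Kraus operator

$$\mathsf k_e(x,x')=\big[\mathsf P(x,x')\gamma_0(x')/\mathsf P\rho_e(x)\big]^{1/2}\,\tilde G_e(x'),\qquad e=E-H_S.$$

It conserves $e$, and $|\mathsf k_e|^2$ is the chain of Proposition 2(c). Put $\hat\varphi(x)=\Gamma^{-1}\gamma_0(x)P'\varphi(x)P'$.

Insert (21) on both sides of $\langle\chi|\gamma_0f|\chi\rangle$ and apply Proposition 3(b). By (10), $\mathsf P\rho_e$ equals $\gamma_0/\Gamma$ on the range of $P'$, up to a negligible error. Since $f$ is an arbitrary bath-diagonal contraction,

$$\|\mathcal T\hat\varphi-\hat\varphi\|_1\le n^C\kappa^{1/2}. \tag{22}$$

**Step 3: the trajectory of the bath measures $e$.** For a trajectory $x_1,\dots,x_N$, let $\hat e$ be the zero of the increasing function

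$$e'\mapsto\sum_l\arctan\big((e'-E_{x_l})/\Gamma\big).$$

At $e'=e$, each summand has negligible conditional mean. Indeed, $\rho_e(x)\arctan((e-E_x)/\Gamma)$ is a smooth odd function of $e-E_x$, with coarse parameters and support of length $4R\Gamma$. Its Fourier transform is at most $C\min(1,|t|R\Gamma)$. By (7), its $\mathsf P$-average is $\lesssim t_*^2R\Gamma$.

By (8), a step lands in $\{|e-E_x|\le n^C\Gamma\}$ with probability at least $1/2$. At $e'=e\pm\kappa^{3/20}\Gamma$, the conditional mean therefore has sign $\pm$ and modulus at least $n^{-C}\kappa^{3/20}$. For $N=n^C\kappa^{-3/10}$, Azuma's inequality gives $|\hat e-e|\le\kappa^{3/20}\Gamma$, except with probability $e^{-n}$.

Averaging over the offset of the bins, we can choose it so that $e$ and $\hat e$ lie in different bins with probability $O(\kappa^{1/10})$. Now project the system onto the bin of $\hat e$, separately for each trajectory. By Cauchy–Schwarz, this changes $\mathcal T^N\hat\varphi$ by $O(\kappa^{1/20})$ in trace norm. Together with (22), it shows that $\hat\varphi$ is within $n^C\kappa^{1/20}$ of its block-diagonal part.

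**Step 4: mixing.** For $e$ in bin $j$, the vector $\mathsf k_e(x,\cdot)$ is within $n^C\kappa^{1/20}$ of the scalar vector $\mathsf k_{e_j}(x,\cdot)$ in $\ell^2$. To this accuracy, the block-diagonal state is stationary under classical chains that act only on $x$.

By Proposition 2(c), it is then within $n^C\kappa^{1/20}$ of a state whose $j$th block is a system operator times $\rho_{e_j}\mathsf P\rho_{e_j}$. Divide by $\gamma_0/\Gamma$, and sum over $x$ to identify the system operators. This gives (15).

**Step 5: the cross term.** By (21), its incoming version and Proposition 3(b), it suffices to bound $\Gamma\,\mathsf P(\tilde GO\tilde G)$. Removing the cutoffs costs $\lesssim R^{-1/2}\|O\|$, by (8) and Cauchy–Schwarz. What remains is

$$-\Gamma\int_0^\infty\!\!\int_0^\infty e^{it(E-H_S)}\,O\,e^{it'(E-H_S)}\;\mathsf P\big(e^{-i(t+t')(K+\Sigma_0)}\big)\,dt\,dt'.$$

By (7), only $t+t'\le t_*$ matters. The norm is $\lesssim\Gamma t_*^2\|O\|$, which is negligible. $\square$
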